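# Rigid Sets of Frequencies and Compressive Sampling of Two-Point Signals

Claude

*Autonomous unpublished manuscript*

Kahane [14] used Turán's power sums to prove that $4CT^2\log N$ random frequencies ($C>1$, $N$ prime) are very likely to allow the reconstruction, by $\ell^1$ minimization, of every signal carried by $T$ points of $\mathbb Z_N=\mathbb Z/N\mathbb Z$. In his one example, $T=2$ and $N=997$, he takes 332 random frequencies, and he contrasts their success with the lack of an explicit construction. We examine how far his result can be improved for $T=2$ and $N$ prime. In this case an explicit construction turns out to be provably better than the random one.

Part I gives an explicit set of $\lceil\log_2N\rceil+1\approx1.44\log N$ frequencies that reconstructs every complex signal carried by two points. Part II shows that any such set has more than $\frac12\log_2N$ elements. For $N=997$, eleven frequencies suffice and eight are necessary. Parts III and IV concern the random choice as $N\to\infty$: Kahane's constant $4T^2=16$ can be replaced by $4$, but not by $3.14$. Random frequencies must therefore be more than twice as numerous as ours. The article ends with a variant on the circle.

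## I. Kahane's theorem and an explicit set of frequencies

Throughout, $N\ge5$ is prime, $\log$ is the natural logarithm, $\mathbb T=\mathbb R/\mathbb Z$ and $e(u)=e^{2\pi iu}$. A signal is a function $x:\mathbb Z_N\to\mathbb C$, and
$$\hat x(\omega)=\sum_t x(t)\,e(\omega t/N),\qquad \|x\|_1=\sum_t|x(t)|.$$
Given a set of frequencies $\Omega\subset\mathbb Z_N$, the reconstruction of $x$ succeeds when

$(\alpha)$: *no signal $y\ne x$ satisfies both $\hat y=\hat x$ on $\Omega$ and $\|y\|_1\le\|x\|_1$.*

**Theorem A** (Theorem 3 in [14]).— *Let $\Omega$ be the range of $n=4CT^2\log N$ independent uniform random variables on $\mathbb Z_N$, with $C>1$. For every $\delta<C-1$, with probability $1-O(N^{-\delta})$, $(\alpha)$ holds for all signals carried by $T$ points.*

We call $\Omega$ *good* if $(\alpha)$ holds for all signals carried by at most two points.

Kahane's proof shows that all the nontrivial power sums are smaller than $n/2T$. The sharper condition $n/(2T-1)$ of [9] lowers the constant from 16 to 9 when $T=2$. Restricted isometry estimates now give $O(T\log T\log N)$ random frequencies [6], which is much better for large $T$ but does not settle the constant for $T=2$. For explicit sets with small power sums, see [5].

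The closest earlier work is geometric. By [8], real matrices that recover all vectors with two nonzero entries correspond to centrally symmetric 2-neighborly polytopes, and by [13] they also recover complex vectors. Barvinok, Lee and Novik [3] built such polytopes from the functions $\cos3^jt$ and $\sin3^jt$. In our terms they use about $2\log_3N\approx1.82\log N$ frequencies, for special values of $N$. Without any Fourier structure, Novik [17] obtained real matrices with $n$ rows and $2^{n-2}+1$ columns. We obtain Fourier matrices with at most $n$ rows for every prime $N<2^{n-1}$.

A function $f:\Omega\to\mathbb R$ is *additive* (a Freiman homomorphism) if
$$f(a)+f(b)=f(c)+f(d)\quad\text{whenever } a,b,c,d\in\Omega\text{ and } a+b=c+d\text{ in }\mathbb Z_N .$$
We call $\Omega$ *rigid* if $|\Omega|\ge2$ and every additive function on $\Omega$ is constant.

**Theorem 1.**— *Let $N\ge5$ be prime. Every rigid subset of $\mathbb Z_N$ is good. In particular the set*
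$$\Omega_N=\{\lceil N/2^j\rceil \bmod N:\ j=0,1,2,\ldots\},$$
*which has $\lceil\log_2N\rceil+1$ elements, is good.*

In Kahane's example,
$$\Omega_{997}=\{0,\,1,\,2,\,4,\,8,\,16,\,32,\,63,\,125,\,250,\,499\}.$$
Small power sums play no part here, since $\sum_{\omega\in\Omega_N}e(\omega/N)=|\Omega_N|+O(1)$. We use instead the case of equality in the triangle inequality on a sphere. The inequality itself is the known cycle condition for correlation matrices [2].

**Lemma 1.**— *Let $Y_1,\dots,Y_4$ be random variables in $\mathbb R/2\pi\mathbb Z$ with sum $\pi$. Suppose that $E\cos Y_k=\cos\rho_k$, where the $\rho_k$ are nonnegative, have sum $\pi$, and at least three of them are positive. Then there is a random sign $\varepsilon$ such that $Y_k=\varepsilon\rho_k$ almost surely for all $k$.*

*Proof.* The variables $U_k=\exp i(Y_1+\dots+Y_k)$ are unit vectors for the real inner product $\mathrm{Re}\,E(U\overline{U'})$. We have $U_0=1$ and $U_4=-1$, and the angle between $U_{k-1}$ and $U_k$ is $\rho_k$. A path of length $\pi$ joining antipodal points of the unit sphere is half a great circle. Hence there is a complex random variable $V$ with
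$$U_k=\cos\sigma_k+V\sin\sigma_k,\qquad \sigma_k=\rho_1+\dots+\rho_k .$$
When $0<\sigma_k<\pi$, the almost sure identity $|U_k|=1$ reads
$$2\cot\sigma_k\,\mathrm{Re}\,V+|V|^2=1 .$$
At least two distinct values $\sigma_k$ lie in $(0,\pi)$. Therefore $\mathrm{Re}\,V=0$ and $|V|=1$. Thus $V=\varepsilon i$ and $U_k=e^{i\varepsilon\sigma_k}$. ∎

*Proof of Theorem 1.* We begin with a normalization, valid for any $\Omega$. Suppose that $y$ violates $(\alpha)$ for $x$. If $\|x+r\|_1=\|x\|_1+\|r\|_1$, then $y+r$ violates $(\alpha)$ for $x+r$. So we need only consider signals with two nonzero values of equal modulus. Since $N$ is odd, a translation and a multiplication by a constant bring such a signal to the form
$$x=\tfrac12\big(e^{i\varphi}\delta_s+e^{-i\varphi}\delta_{-s}\big),\qquad s\ne0. \tag{1}$$
Then $\hat x(\omega)=\cos\ell_\omega$, where $\ell_\omega=\varphi+2\pi\omega s/N$.

Let $\Omega$ be rigid, $\|y\|_1\le1$, and $\hat y=\hat x$ on $\Omega$. Define a random pair $(\Phi,S)$ equal to $(\arg y(t),t)$ with probability $|y(t)|$. With the remaining probability let $S=0$ and let $\Phi$ be uniform. Then $y=E(e^{i\Phi}\delta_S)$. Writing $L_\omega=\Phi+2\pi\omega S/N$, we have
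$$E\cos L_\omega=\cos\ell_\omega\qquad(\omega\in\Omega). \tag{2}$$

Call $\omega$ *singular* if $\ell_\omega\equiv0$ modulo $\pi$. Put $f(\omega)=\pi/2$ if $\omega$ is singular, and otherwise let $f(\omega)\in(0,\pi)$ be congruent to $\ell_\omega$ modulo $\pi$. The $\ell_\omega$ are distinct modulo $\pi$ and differ by multiples of $\pi/N$, with $N$ odd. Hence at most one frequency is singular, and $f$ is injective.

By rigidity $f$ is not additive on $\Omega$. So there are $a,b,c,d\in\Omega$ with
$$a+b=c+d,\qquad w:=f(c)+f(d)-f(a)-f(b)>0 .$$
Necessarily $\{a,b\}\cap\{c,d\}=\emptyset$. There are three cases.

- If none of the four terms is singular, then $w\equiv0$ modulo $\pi$ and $w<2\pi$. So $w=\pi$.
- If exactly one is singular, then $w\equiv\pi/2$ modulo $\pi$ and $w<3\pi/2$. So $w=\pi/2$. We change the value of $f$ at that term to $0$ if it is $a$ or $b$, and to $\pi$ if it is $c$ or $d$. Now $w=\pi$.
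- If two are singular, they are $a=b$ or $c=d$. The values of $f$ at the other two add up to a multiple of $\pi$ in $(0,2\pi)$. Then $w=0$, so this case does not occur.

We now have $w=\pi$, and $f(\omega)\equiv\ell_\omega$ modulo $\pi$ at all four terms. Put
$$\rho_1=f(a),\quad\rho_2=f(b),\quad\rho_3=\pi-f(c),\quad\rho_4=\pi-f(d),$$
$$Y_1=L_a-\ell_a+\rho_1,\quad Y_2=L_b-\ell_b+\rho_2,\quad Y_3=\ell_c-L_c+\rho_3,\quad Y_4=\ell_d-L_d+\rho_4 .$$
The $\rho_k$ have sum $\pi$, and at most one of them vanishes. Since $a+b=c+d$, the $Y_k$ also have sum $\pi$. The numbers $\rho_1-\ell_a$, $\rho_2-\ell_b$, $\rho_3+\ell_c$, $\rho_4+\ell_d$ are multiples of $\pi$, so (2) gives $E\cos Y_k=\cos\rho_k$. By Lemma 1, almost surely,
$$L_a\equiv\varepsilon\ell_a,\qquad L_c\equiv\varepsilon\ell_c\pmod{2\pi}. \tag{3}$$
Subtracting, we find $(c-a)(S-\varepsilon s)=0$ in $\mathbb Z_N$. As $N$ is prime and $c\ne a$, we get $S=\varepsilon s$, and then $\Phi=\varepsilon\varphi$. Thus
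$$y=p\,e^{i\varphi}\delta_s+(1-p)\,e^{-i\varphi}\delta_{-s}$$
for some $p\in[0,1]$. At a nonsingular $\omega\in\Omega$ we have $0=\mathrm{Im}\,\hat y(\omega)=(2p-1)\sin\ell_\omega$. Hence $p=\frac12$ and $y=x$.

It remains to check that $\Omega_N$ is rigid. Let $a_j=\lceil N/2^j\rceil$ and $k=\lceil\log_2N\rceil$. Then $N=a_0>a_1>\dots>a_k=1$, and
$$a_{j+1}+a_{j+1}=a_j+\epsilon_j,\qquad\epsilon_j\in\{0,1\}\subset\Omega_N .$$
Let $f$ be additive. Subtracting a constant, assume $f(0)=0$. Descending induction on $j$ gives $f(a_j)=a_jf(1)$. For $j=0$ this says $0=Nf(1)$, so $f=0$. ∎

## II. The question of optimality

**Theorem 2.**— *Let $N\ge5$ be prime. If a good subset of $\mathbb Z_N$ has $n$ elements, then $nN\le4^{\,n-1}$. In particular $n>\frac12\log_2N$, and $n\ge8$ when $N=997$.*

We combine two known ideas: the concentration in $L^1$ of functions with a spectral gap, studied by Donoho and Logan [10], and the dilation of a small set into a half circle, used by Bilu, Lev and Ruzsa [4].

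**Lemma 2.**— *If, for some $s\ne0$, the points $\omega s/N$ $(\omega\in\Omega)$ lie in a closed arc of $\mathbb T$ of length $\frac12$, then $\Omega$ is not good.*

*Proof.* Define $g$ on $\mathbb T$ by $g(u)=e(u/2)\cos2\pi u$ for $|u|\le\frac14$, and $g=0$ elsewhere. Its Fourier coefficients are
$$g_m=\frac{\cos(\pi k/2)}{\pi(1-k^2)},\qquad k=m-\tfrac12 .$$
All the numerators have the same modulus, and
$$\sum_{k=3/2,\,5/2,\ldots}\frac1{k^2-1}=\frac43=\frac1{1-(1/2)^2}.$$
Therefore
$$|g_0|+|g_1|=\sum_{m\ne0,1}|g_m| . \tag{4}$$
Translate $g$ so that it vanishes exactly on the given arc; this preserves (4). Put
$$x=g_0\delta_0+g_1\delta_s,\qquad y=-\sum_{m\ne0,1}g_m\delta_{ms}.$$
Then $\|y\|_1\le\|x\|_1$. The function $\hat x(\omega)-\hat y(\omega)=g(\omega s/N)$ vanishes on $\Omega$, but not on all of $\mathbb Z_N$. So $(\alpha)$ fails. ∎

*Proof of Theorem 2.* Let $\Omega=\{\omega_0,\dots,\omega_{n-1}\}$ be good. By Lemma 2, $n\ge2$. Put $v=((\omega_j-\omega_0)/N)_{1\le j<n}$. The lattice $\mathbb Z^{n-1}+\mathbb Zv$ has covolume $1/N$.

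Let $B$ be the set of $u\in\mathbb R^{n-1}$ such that $\{0,u_1,\dots,u_{n-1}\}$ has diameter less than $\frac12$. It is convex and symmetric. Splitting it according to which of these $n$ numbers is smallest, we find that its volume is $n2^{1-n}$.

If $nN>4^{n-1}$, Minkowski's theorem gives a nonzero lattice point in $B$. This point is not in $\mathbb Z^{n-1}$, so it is congruent to $sv$ for some $s\ne0$ in $\mathbb Z_N$. Lemma 2 then gives a contradiction. ∎

The order of magnitude in Theorem 2 also follows from a volume argument of Danzer and Grünbaum [7].

**Theorem B** (Linial and Novik [16], in the language of [8]).— *If a real matrix with $d$ rows and $N$ columns recovers, by $\ell^1$ minimization, every real vector with at most two nonzero entries, then $2N\le2^d$.*

Separating real and imaginary parts gives $2N\le4^n$ for a good set. Theorem 2 gains a factor $2n$ over this.

A factor 2 remains between Theorems 1 and 2, and we have not been able to remove it. The number $\lceil\log_2N\rceil+1$ is, however, an exact limit in two respects. By Theorem B, no real matrix can do with fewer rows, so no smaller set with $\Omega=-\Omega$ is good. Also, no smaller set is rigid: Lev [15] proved that every subset of $\mathbb Z_N$ with at most $\lceil\log_2N\rceil$ elements is Freiman isomorphic to a set of integers. He also showed that this bound is sharp. What is new in Theorem 1 is that rigidity implies reconstruction.

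## III. A sharper version of Theorem A for two points

In this part and in Theorem 4, $\Omega=\{X_1,\dots,X_n\}$, where the $X_j$ are independent and uniform on $\mathbb Z_N$.

**Theorem 3.**— *Fix $C\ge1$. If $n\ge4C\log N$, the probability that $\Omega$ is not good is $o(N^{1-C})$ as $N\to\infty$ through the primes.*

*Proof.* For $s\ne0$, $t\ne\pm s$ and real $\beta,\beta'$, put
$$\theta_j=\beta+\frac{2\pi sX_j}N,\qquad\psi_j=\beta'+\frac{2\pi tX_j}N,\qquad Z_j=\cos\theta_j\,(\cos\psi_j-\cos\theta_j).$$
We first show that $\Omega$ is good if
$$\sum_{j=1}^nZ_j<0\qquad\text{for all such }s,t,\beta,\beta'. \tag{5}$$

Fix $s$ and let $p_\beta(t)=\sum_j\cos\theta_j\;e(tX_j/N)$. Then $p_\beta(-s)=\overline{p_\beta(s)}$, and (5) gives
$$|p_\beta(t)|<\sum_j\cos^2\theta_j=\mathrm{Re}\,\big(e^{i\beta}p_\beta(s)\big)\le|p_\beta(s)|\qquad(t\ne\pm s).$$
The number $p_\beta(s)$ is a real-linear function of $e^{i\beta}$ and never vanishes. Hence its argument takes every value.

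Let $x$ be as in (1), and choose $\beta$ with $e^{i\varphi}p_\beta(s)>0$. If $\hat y=\hat x$ on $\Omega$, then
$$\sum_ty(t)p_\beta(t)=\sum_tx(t)p_\beta(t)=|p_\beta(s)| .$$
If also $\|y\|_1\le1$, this forces $y$ to be carried by $\{s,-s\}$. Moreover $\sum_t(y-x)(t)p_\beta(t)=0$ for every $\beta$. Since the argument of $p_\beta(s)$ is arbitrary, $y=x$.

Like Kahane, we estimate the probability by Laplace transforms. We drop the index $j$ and assume $N\ge13$.

*A bound for all pairs $(s,t)$.* Put $U=Z+\frac34$, so that $-\frac54\le U\le1$. The function $(e^{4u/3}-1-4u/3)/u^2$ is convex. Its values at $-\frac54$ and $1$ are $0.5475\ldots$ and $1.4603\ldots$, so it lies below $1.06+0.405u$ between these points. Since $EZ=-\frac12$,
$$Ee^{4Z/3}\le e^{-1}\Big(\frac43+1.06\,EU^2+0.405\,EU^3\Big). \tag{6}$$
We compute the moments by expanding products of cosines.

- If $t\notin\{0,\pm3s\}$, then $EZ^2=\frac58$. So $EU^3\le EU^2=\frac7{16}$.
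- If $t=\pm3s$, then $\cos\psi=\cos(3\theta+\chi)$ for a constant $\chi$, and
$$EZ^2=\tfrac58-\tfrac14\cos\chi,\qquad EZ^3=-\tfrac78+\tfrac9{16}\cos\chi .$$
So $EU^2\le\frac{11}{16}$ and $EU^3=\frac7{64}$.
- If $t=0$, then $\cos\psi$ is a constant. Since $Ee^{4Z/3}$ is convex in this constant, we may take it to be $\pm1$. Then $EZ^2=\frac78$ and $EZ^3=-\frac{23}{16}$, so $EU^2=\frac{11}{16}$ and $EU^3=\frac7{64}$.

In each case the bracket in (6) is less than $2.1064$. Therefore
$$Ee^{4Z/3}<0.775 . \tag{7}$$

*A bound for most pairs.* Suppose first that $\theta$ and $\psi$ are independent and uniform. We have
$$2Z+1=\cos(\theta+\psi)+\cos(\theta-\psi)-\cos2\theta .$$
Use the expansion $e^{z\cos u}=\sum_kI_k(z)e^{iku}$ in modified Bessel functions. The mean of $e^{3Z}$ is
$$e^{-3/2}\sum_{k\in\mathbb Z}(-1)^kI_k(\tfrac32)^3 .$$
The numbers $I_k(\frac32)$ decrease with $|k|$, and $I_0(\frac32)<1.647$, $I_1(\frac32)>0.981$, $I_2(\frac32)<0.338$. So this mean is less than $0.593$.

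The Fourier series of $e^{3Z}$ in $(\theta,\psi)$ converges absolutely. Hence there is an absolute constant $H_0$ such that, for our actual variables,
$$Ee^{3Z}<0.6 \tag{8}$$
unless $ks+lt=0$ in $\mathbb Z_N$ for some $(k,l)\ne(0,0)$ with $|k|,|l|\le H_0$. There are $O(N)$ such exceptional pairs $(s,t)$.

Rounding $\beta$ and $\beta'$ to multiples of $2\pi/n$ changes $\sum Z_j$ by at most $3\pi$. By Markov's inequality, (7) and (8), the probability that (5) fails is
$$O\big(n^2N\,(0.775)^n+n^2N^2\,(0.6)^n\big).$$
Since $0.775<e^{-1/4}$ and $0.6<e^{-1/2}$, the theorem follows. ∎

## IV. A lower bound for the random choice

**Theorem 4.**— *Fix $0<c<(\log2-\frac38)^{-1}=3.143\ldots$, and let $n\le c\log N$. With probability tending to $1$ as $N\to\infty$ through the primes, $(\alpha)$ fails for some signal $\delta_0-\delta_s$.*

We shall choose $s$ so that the Fourier transform of $\delta_0-\delta_s$ is unusually small on $\Omega$. We then imitate this transform with a widely spread signal of smaller norm. Both steps are governed by entropy, as in the work of Dyer, Füredi and McDiarmid [12] on random convex hulls. Put
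$$J(r)=\tfrac12\big(r^2-\log(1-r^2)\big)\qquad(0\le r<1).$$

**Lemma 3.**— *For each complex $z$ with $|z|<1$ there is a positive probability density $w_z$ on $\mathbb T$, continuous in $(z,u)$, such that*
$$\int e(u)\,w_z(u)\,du=z,\qquad\int w_z\log w_z\le J(|z|).$$

*Proof.* The function $A=I_0'/I_0$ increases from $0$ to $1$ on $[0,\infty)$. Take
$$w_z(u)=\frac{\exp\big(\kappa\cos(2\pi u-\arg z)\big)}{I_0(\kappa)},\qquad\kappa=A^{-1}(|z|).$$
The first condition holds, and
$$\int w_z\log w_z=\kappa|z|-\log I_0(\kappa)=\int_0^{|z|}A^{-1}(r)\,dr .$$
So it suffices to show that $A(k(r))\ge r$, where $k(r)=J'(r)=r(2-r^2)/(1-r^2)$. (This $k$ is the approximation to $A^{-1}$ proposed in [1].)

Bessel's equation gives $A'(\kappa)=1-A^2-A/\kappa$. At any $r$ where $A(k(r))<r$, we therefore have
$$\frac d{dr}A(k(r))\ge\Big(1-r^2-\frac r{k(r)}\Big)k'(r)=1+\frac{r^4}{2-r^2}>1 .$$
Thus $A(k(r))-r$ vanishes at $0$ and increases wherever it is negative. It is never negative. ∎

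The vectors $(tX_j/N)_{j\le n}$ for different $t$ are not independent, and we need a substitute. Divide $\mathbb T$ into $n^2$ equal half-open arcs. Given the $X_j$, choose $\xi_j(t)$ uniformly in the arc containing $tX_j/N$, independently for all $j$ and $t$. Write $\xi(t)=(\xi_j(t))_j\in\mathbb T^n$.

Put $H=n^{13}$. Call $(t_1,\dots,t_k)$ *free* if $\sum m_it_i\ne0$ in $\mathbb Z_N$ for all integers $m_i$ with $0<\max|m_i|\le H$.

**Lemma 4.**— *If $k\le3$ and $(t_1,\dots,t_k)$ is free, then $(\xi(t_1),\dots,\xi(t_k))$ has density $1+O(n^{-6})$ on $(\mathbb T^n)^k$, with an absolute implied constant.*

*Proof.* The law of $(t_1X_j/N,\dots,t_kX_j/N)$ has vanishing Fourier coefficients at all $m$ with $0<\max|m_i|\le H$. By the Erdős–Turán–Koksma inequality [11, Theorem 1.21], the probability of any box then differs from its volume by $O(1/H)$. A product of $k$ of our arcs has volume at least $n^{-6}$, so the relative error is $O(n^{-7})$. Multiply over the $n$ independent indices $j$. ∎

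*Proof of Theorem 4.* Failure persists when frequencies are removed, so we take $n=\lfloor c\log N\rfloor$. Fix numbers $R',R$ with $\log2-\frac38<R'<R<1/c$. Then $e^{nR}\le N^{cR}$, and $cR<1$.

*The densities.* Let $v_0(u)=2\cos^2\pi u$. The Fourier series
$$\log|\cos\pi u|=-\log2+\cos2\pi u-\tfrac12\cos4\pi u+\cdots$$
gives $\int v_0\log|\cos\pi u|\,du=\frac12-\log2$. Consequently
$$\int v_0\log v_0=1-\log2=0.306\ldots,\qquad\int v_0(u)\,J(|\sin\pi u|)\,du=\log2-\tfrac38=0.318\ldots$$
Restrict $v_0$ to $[-b,b]$, with $b<\frac12$ close to $\frac12$, and normalize it to a density $v$. Then choose a small $\eta>0$ and put
$$z(u)=\frac{1-e(u)}{2(1-\eta)} .$$
We can arrange that $|z|<1$ on $[-b,b]$ and that
$$\int v\log v<R',\qquad\int v\,J(|z|)<R' .$$

Let $\mathcal A$ be the set of $\theta\in[-b,b]^n$ with $\sum_jJ(|z(\theta_j)|)\le nR'$. By the law of large numbers, for large $n$ the density $\prod_jv(\theta_j)$ gives mass at least $\frac12$ to the part of $\mathcal A$ where it is at most $e^{nR}$. So the measure of $\mathcal A$ satisfies
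$$|\mathcal A|\ge\tfrac12e^{-nR}. \tag{9}$$

For $\theta\in\mathcal A$, consider the density $\prod_jw_{z(\theta_j)}(\psi_j)$ on $\mathbb T^n$. Let $W(\theta,\psi)$ equal this density where it is at most $e^{nR}$, and $0$ elsewhere. Under this density, its logarithm is a sum of $n$ independent, uniformly bounded terms, with total mean at most $nR'$. By Hoeffding's inequality the discarded mass is exponentially small in $n$. Hence, uniformly on $\mathcal A$,
$$\int W(\theta,\psi)\,d\psi\le1,\qquad\int W(\theta,\psi)\,e(\psi_j)\,d\psi=z(\theta_j)+O(n^{-2}). \tag{10}$$

*The choice of $s$.* Let $M$ be the number of $s\ne0$ with $\xi(s)\in\mathcal A$. For large $N$ each $s\ne0$ is free, and $(s,s')$ is free for all but $O(H^2)$ values of $s'$. Lemma 4 gives
$$EM=(1+o(1))N|\mathcal A|,\qquad EM^2\le(1+o(1))N^2|\mathcal A|^2+O(H^2)\,EM .$$
By (9), $N|\mathcal A|\ge\frac12N^{1-cR}$, while $H=O((\log N)^{13})$. Therefore
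$$M/(N|\mathcal A|)\to1\quad\text{in probability.} \tag{11}$$

Fix $s\ne0$, and let $D_s$ be the set of $t$ such that $(s,t)$ is free. Let $h(\psi)$ be one of the $n+1$ functions $1,e(\psi_1),\dots,e(\psi_n)$. Put
$$F(\theta,\psi)=W(\theta,\psi)h(\psi)-\int W(\theta,\psi')h(\psi')\,d\psi'$$
for $\theta\in\mathcal A$, and $F=0$ for $\theta\notin\mathcal A$. Then $\int F\,d\psi=0$, $\int|F|\,d\psi\le2$ and $|F|\le2e^{nR}$.

For $t,t'\in D_s$, Lemma 4 shows that
$$E\Big(F(\xi(s),\xi(t))\,\overline{F(\xi(s),\xi(t'))}\Big)$$
is $O(n^{-6}|\mathcal A|)$ if $(s,t,t')$ is free, and $O(e^{nR}|\mathcal A|)$ in any case. For each $t$, only $O(H^3)$ values of $t'$ give a triple that is not free. Hence
$$E\,\Big|\frac1{|D_s|}\sum_{t\in D_s}F(\xi(s),\xi(t))\Big|^2=O\Big(\Big(n^{-6}+\frac{H^3e^{nR}}N\Big)|\mathcal A|\Big)=O(n^{-6}|\mathcal A|).$$
By Chebyshev's inequality, the probability that one of these $n+1$ averages exceeds $n^{-2}$ in modulus is $O(|\mathcal A|/n)$. The expected number of $s$ for which this happens is $O(N|\mathcal A|/n)$. Compare with (11): with probability tending to $1$, there is an $s\ne0$ such that $\xi(s)\in\mathcal A$ and all $n+1$ averages are at most $n^{-2}$ in modulus.

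*The competing signal.* For this $s$, put
$$x=\tfrac12(\delta_0-\delta_s),\qquad y_0=\frac{1-\eta}{|D_s|}\sum_{t\in D_s}W(\xi(s),\xi(t))\,\delta_t .$$
Each $\xi_j(t)$ lies within $n^{-2}$ of $tX_j/N$. So (10) gives
$$\|y_0\|_1\le1-\eta+n^{-2},\qquad\hat y_0(X_j)=\hat x(X_j)+O(n^{-2})\quad(1\le j\le n).$$
The signal $t\mapsto N^{-1}e(-\omega t/N)$ has norm $1$, and its transform is the indicator of $\{\omega\}$. We add suitable multiples of these signals to $y_0$, one for each $\omega\in\Omega$. This gives a signal $y$ with $\hat y=\hat x$ on $\Omega$ and
$$\|y\|_1\le1-\eta+O(1/n)<1=\|x\|_1$$
for large $N$. ∎

Our last observation is that the argument of Part I has an exact counterpart on the circle. For a measure $\mu$ on $\mathbb T$, write $\hat\mu(\omega)=\int e(\omega t)\,d\mu(t)$. Call $\mu$ *minimal on* $\Omega\subset\mathbb Z$ if no measure of smaller total variation has the same coefficients on $\Omega$. Unlike $(\alpha)$, this does not require uniqueness.

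**Theorem 5.**— *Let $k\ge1$. A complex measure carried by two points of $\mathbb T$ is minimal on the $k+2$ frequencies $\{0,1,2,4,\dots,2^k\}$ if and only if it is minimal on the whole band $\{0,1,2,3,\dots,2^k\}$.*

*Proof.* Minimality on the smaller set implies minimality on the band. Conversely, suppose that $\mu$ is not minimal on the smaller set. Then both its masses are nonzero. As in Part I, minimality depends only on their positions and arguments. So we may assume that $\|\mu\|=1$ and $\hat\mu(\omega)=\cos\ell_\omega$, with $\ell_\omega=\varphi+2\pi\omega s$.

No frequency of the smaller set is singular, since $|\hat\mu(\omega)|=1$ would force minimality. Define $f$ on this set as in Part I. A competing measure of norm less than $1$ gives a pair $(\Phi,S)$ for which, with positive probability, $S=0$ and $\Phi$ is uniform. Then (3) cannot hold, so $f$ is additive.

The relations $2^j+2^j=0+2^{j+1}$ now give $f(\omega)=f(0)+\tau\omega$ for some real $\tau$. Put $u_\omega=\frac\pi2-f(0)-\tau\omega$. Since $\ell_\omega\equiv f(\omega)$ modulo $\pi$ for $\omega=0,1$, there are fixed signs such that
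$$\hat\mu(\omega)=\pm(\pm1)^\omega\sin u_\omega\qquad(\omega\in\mathbb Z).$$
As $f(0)$ and $f(2^k)$ lie in $(0,\pi)$, there is a $\gamma\in(0,\frac\pi2)$ with $|u_\omega|\le\gamma$ on the whole band.

On $[-\gamma,\gamma]$ we have the Fourier expansion
$$\sin u=\frac{2\cos\gamma}{\gamma}\sum_{m\ge0}\frac{(-1)^m}{\lambda_m^2-1}\,\sin\lambda_mu,\qquad\lambda_m=\frac{(2m+1)\pi}{2\gamma}>1 .$$
Taking $u=\gamma$ shows that the moduli of the coefficients add up to $\sin\gamma$. Each sequence $\pm(\pm1)^\omega\sin\lambda_mu_\omega$ is the transform of a measure of norm at most $1$. So a measure of norm at most $\sin\gamma<1$ has the same coefficients as $\mu$ on the whole band. ∎
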